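\documentclass{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\vmu}{\bm{\mu}}
\newcommand{\vlam}{\bm{\lambda}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vN}{\bm{N}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Asymptotic Optimality for\\ Thresholding Monte Carlo Tree Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

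\begin{document}
\maketitle

\begin{abstract}
In Thresholding Monte Carlo Tree Search, a player samples the leaves of a MAX/MIN tree to decide whether the root value reaches a threshold. Nameki, Nakamura, Komiyama and Tabata proved that their ratio-based algorithm, RD-Tracking-TMCTS, has asymptotically optimal expected sample complexity. We give a proof of about one page, for the same algorithm and under the same assumptions. Whenever the ratio rule draws a leaf, the count of that leaf is at most an explicit multiple of the stopping statistic. Adding these bounds over the leaves bounds the stopping time on every sample path. The argument needs no tracking lemma, no convergence of the sampling proportions, and no induction over the tree.
\end{abstract}

\section{Introduction}

Monte Carlo Tree Search (MCTS) evaluates a game position by random playouts from the leaves of a search tree \citep{coulom,kocsis}. When the tree is fixed, choosing where to run the playouts is a pure exploration problem \citep{kk17}. Its thresholding version asks whether the root value is at least $\theta$, allowing an error probability $\delta$. \citet{kkg18} studied trees of depth one. For arbitrary trees, \citet{nameki} proposed RD-Tracking-TMCTS, a variant of Track-and-Stop \citep{gk16} that draws the leaf with the largest ratio of estimated optimal weight to number of draws. Their main theorem (Theorem~5.6 there) says that its expected stopping time matches the lower bound as $\delta\to0$.

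Their proof, the only one we know, follows the plan of \citet{gk16}. It establishes continuity of the optimal weights by several inductions over the tree, and then a tracking lemma that makes the sampling proportions converge. On a sequence of high-probability events, it deduces linear growth of the stopping statistic and solves for the time at which the statistic crosses the stopping threshold. This takes more than a dozen auxiliary statements. General optimality theorems for pure exploration \citep{dk19,kk21,poiani,ds26} concern other sampling rules, so they do not yield the result.

We instead compare the counts with the stopping statistic \emph{within a single round}. The statistic is nondecreasing and homogeneous in the counts, which bounds the count of the leaf chosen by the ratio rule (Section~\ref{sec:ratio}). We apply this bound to the last draw of each leaf and sum. The result is one pathwise inequality that gives optimality both in expectation and almost surely (Section~\ref{sec:sample}). The other ingredients are a compactness argument and the Chernoff bound. The whole proof consists of Lemma~\ref{lem:ratio} and Appendix~\ref{app:main}.

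The argument builds on several earlier ideas. \citet[Lemma~4.4]{nameki} observe that the ratio rule does not oversample when the empirical means equal the true means. They use this to explain their experiments, and our Lemma~\ref{lem:ratio} is a version that holds for inexact means. The closest proof strategy is that of \citet{ossb} in regret minimization, who analyze a ratio rule by continuity and counting. Ratio rules with forced exploration appear earlier in \citet{antos}. Examining the last draw of an arm is a standard device \citep{carpentier,locatelli}, as is an integrable random time after which all estimates are accurate \citep{qin}. Our contribution is to see that the single-round comparison lets these tools replace the tracking analysis.

We also give short proofs of two companion results of \citet{nameki}: the logarithmic cost per round (Section~\ref{sec:time}) and the extension to identifying a good action (Section~\ref{sec:gai}). The main proof uses neither.

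\section{Problem Setting}

Consider a finite tree with root $s_0$ and leaf set $\cL$, and put $n=|\cL|$. Every internal node is labeled MAX or MIN. We write $\mathcal{C}(s)$ for the children of $s$ and $\mathcal{D}(s)$ for the leaves of its subtree.

Leaf $\ell$ produces i.i.d.\ rewards with unknown mean $\mu_\ell$, independently of the other leaves. As in \citet{gk16}, the reward distributions lie in a one-parameter exponential family whose means form an open interval $X$. The threshold is $\theta\in X$. For $\vx\in X^n$, the value $V_s(\vx)$ is $x_s$ at a leaf. At an internal node it is the maximum or minimum of the children's values, according to the label. The answer $a(\vx)$ is `win' if $V_{s_0}(\vx)\ge\theta$ and `lose' otherwise.

In round $t$ the player draws a leaf $I(t)$ and sees its next reward. After $t$ rounds, $\vN(t)$ is the vector of draw counts and $\hat{\vmu}(t)$ is the vector of sample means. The player stops at a time $\tau_\delta$ and returns an answer.

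\begin{definition}[$\delta$-correctness]
An algorithm is $\delta$-correct if, for every $\vmu$, the probability that it stops with an answer other than $a(\vmu)$ is at most $\delta$.
\end{definition}

Let $d(y,\lambda)$ denote the Kullback--Leibler divergence between the members of the family with means $y$ and $\lambda$. It is continuous, vanishes exactly when $y=\lambda$, and increases as $\lambda$ moves away from $y$. Hence the functions
\begin{equation}\label{eq:dpm}
d_+(y):=\inf_{\lambda<\theta}d(y,\lambda)=d(y,\theta)\mathbf{1}\{y\ge\theta\},
\qquad
d_-(y):=\inf_{\lambda\ge\theta}d(y,\lambda)=d(y,\theta)\mathbf{1}\{y<\theta\}
\end{equation}
are continuous. If a sample mean is an endpoint of $X$, as can happen with Bernoulli rewards, $d$ is extended by continuity in its first argument.

\section{Optimal Allocation}

For $\vv\in[0,\infty)^n$, define
\[
G(\vx,\vv)=\inf_{\vlam\in X^n:\ a(\vlam)\ne a(\vx)}\ \sum_{\ell\in\cL}v_\ell\, d(x_\ell,\lambda_\ell),
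\qquad
d_{s_0}(\vx)=\max_{\vw\in\Delta}G(\vx,\vw),
\]
where $\Delta$ is the probability simplex on $\cL$. Let $\cW(\vx)$ be the set of maximizers, called the optimal weights. Directly from its definition, $G(\vx,\cdot)$ is nondecreasing in each coordinate and satisfies $G(\vx,\rho\vv)=\rho\,G(\vx,\vv)$ for $\rho>0$.

The following lower bound is the benchmark for optimality. Our proofs do not use it.

\begin{theorem}[\citealp{gk16,dk19}]\label{thm:lower}
If $V_{s_0}(\vmu)\ne\theta$, every family of $\delta$-correct algorithms satisfies
\[
\liminf_{\delta\to0}\frac{\mathbb{E}_{\vmu}[\tau_\delta]}{\log(1/\delta)}\ge\frac1{d_{s_0}(\vmu)}.
\]
\end{theorem}

\section{Track-and-Stop Algorithm}

We recall RD-Tracking-TMCTS \citep{nameki}, and then prove the property of it on which our analysis rests. The first $n$ rounds draw each leaf once.

\subsection{Stopping Rule}\label{sec:stop}

The generalized likelihood ratio statistic is $Z(t)=G(\hat{\vmu}(t),\vN(t))$. The algorithm stops at
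\[
\tau_\delta=\inf\{t>n: Z(t)\ge\beta(t,\delta)\}
\]
and returns $a(\hat{\vmu}(\tau_\delta))$. The stopping threshold is
\[
\beta(t,\delta)=b_\delta+3\sum_{\ell\in\cL}\log(1+\log N_\ell(t)),
\qquad
b_\delta=n\,\mathcal{C}_{\exp}\!\left(\frac{\log(1/\delta)}{n}\right).
\]
Here, with $h(u)=u-\log u$ on $[1,\infty)$,
\[
\mathcal{C}_{\exp}(z)=2\tilde h\!\left(\frac{h^{-1}(1+z)+\log(\pi^2/3)}{2}\right),
\qquad
\tilde h(z)=\begin{cases}
e^{1/h^{-1}(z)}h^{-1}(z)&\text{if }z\ge h(1/\log\frac32),\\
\frac32\left(z-\log\log\frac32\right)&\text{otherwise.}
\end{cases}
\]
Since $h(u)\sim u$ at infinity, each of $h^{-1}(z)$, $\tilde h(z)$ and $\mathcal{C}_{\exp}(z)$ is asymptotic to $z$. Also $\log(1+\log k)\le\log k\le\sqrt k$ for $k\ge1$. Therefore
\begin{equation}\label{eq:beta}
\beta(t,\delta)\le b_\delta+3n\sqrt t,
\qquad b_\delta>0,
\qquad \lim_{\delta\to0}\frac{b_\delta}{\log(1/\delta)}=1.
\end{equation}
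The sample complexity analysis needs nothing else about $\beta$.

The exact form of $\beta$ matters only for correctness, which we obtain from the same source as \citet{nameki}. Theorem~7 of \citet{kk21} gives, for any sampling rule,
\begin{equation}\label{eq:kk}
\mathbb{P}_{\vmu}\Big(\exists t\ge n:\ \sum_{\ell\in\cL}N_\ell(t)\,d(\hat\mu_\ell(t),\mu_\ell)\ge\beta(t,\delta)\Big)\le\delta.
\end{equation}
If $a(\hat{\vmu}(t))\ne a(\vmu)$, then $\vlam=\vmu$ is feasible in the infimum defining $Z(t)$, so $Z(t)$ is at most the sum in \eqref{eq:kk}. Thus the algorithm is $\delta$-correct.

\subsection{Sampling Rule}

In round $t>n$, the algorithm takes some $\vw\in\cW(\hat{\vmu}(t-1))$ and draws
\[
I(t)\in\begin{cases}
\argmin_{\ell}N_\ell(t-1)&\text{if }\min_\ell N_\ell(t-1)<\sqrt t-n/2\quad\text{(a \emph{forced} round)},\\
\argmax_{\ell}w_\ell/N_\ell(t-1)&\text{otherwise}\quad\text{(a \emph{ratio} round)}.
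\end{cases}
\]
The choice of $\vw$ and the breaking of ties may be arbitrary.\footnote{One may also restart the clock after the initial draws, which turns the forcing level into $\sqrt{t-n}-n/2$. Our proof only uses that this level lies in $[\sqrt t-2n,\sqrt t]$, so it covers both conventions.}

\subsection{A Property of the Ratio-based Sampling}\label{sec:ratio}

\begin{lemma}\label{lem:ratio}
Let $d_{s_0}(\vx)>0$, $\vw\in\cW(\vx)$ and $\vv\in(0,\infty)^n$. If the leaf $\ell$ maximizes $w_\ell/v_\ell$, then
\[
v_\ell\le\frac{w_\ell}{d_{s_0}(\vx)}\,G(\vx,\vv).
\]
\end{lemma}

\begin{proof}
We have $\vw\le(w_\ell/v_\ell)\,\vv$ in every coordinate, so $d_{s_0}(\vx)=G(\vx,\vw)\le(w_\ell/v_\ell)\,G(\vx,\vv)$.
\end{proof}

With the sample means as $\vx$ and the counts as $\vv$, the factor $G(\vx,\vv)$ is the stopping statistic, which stays below $\beta$ until the algorithm stops. A ratio round therefore draws leaf $\ell$ only if its count is within the budget $w_\ell\beta/d_{s_0}$. These budgets add up to $\beta/d_{s_0}$, which is the lower bound to first order.

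\section{Analysis}

Section~\ref{sec:assume} lists the assumptions, Section~\ref{sec:sample} states the main theorem, and Section~\ref{sec:time} treats the cost of a round.

\subsection{Assumptions on the True Parameters}\label{sec:assume}

We make the same two assumptions as \citet{nameki}.

\begin{assumption}\label{as:gap}
The root value $V_{s_0}(\vmu)$ differs from $\theta$.
\end{assumption}

\begin{assumption}\label{as:unique}
The set $\cW(\vmu)$ has a single element, denoted by $\vw^*$.
\end{assumption}

\subsection{Upper Bound of Sample Complexity}\label{sec:sample}

The main theorem comprises Theorem~5.6 and Corollary~5.5 of \citet{nameki}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:gap} and~\ref{as:unique}, RD-Tracking-TMCTS has $\mathbb{E}_{\vmu}[\tau_\delta]<\infty$ for all $\delta\in(0,1)$, and
\[
\limsup_{\delta\to0}\frac{\mathbb{E}_{\vmu}[\tau_\delta]}{\log(1/\delta)}\le\frac1{d_{s_0}(\vmu)}.
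\]
Moreover, $\limsup_{\delta\to0}\tau_\delta/\log(1/\delta)\le1/d_{s_0}(\vmu)$ almost surely.
\end{theorem}

The proof is in Appendix~\ref{app:main}. For each $\epsilon\in(0,1)$, it produces an integrable random variable $Y_\epsilon$, not depending on $\delta$, such that
\begin{equation}\label{eq:path}
(1-\epsilon)\,\tau_\delta\le\Big(\frac1{d_{s_0}(\vmu)}+n\epsilon\Big)b_\delta+Y_\epsilon
\qquad\text{for all }\delta\in(0,1).
\end{equation}

\begin{remark}
The proof uses only two properties of the tree: $a(\vx)$ is determined by the bits $\mathbf{1}\{x_\ell\ge\theta\}$, and it is constant near $\vmu$. The theorem therefore holds for any nonconstant Boolean function of these bits, with the second property in place of Assumption~\ref{as:gap}.
\end{remark}

\subsection{Time Complexity}\label{sec:time}

The tree structure is needed to compute $Z(t)$ and the weights quickly. Fix $\vx$. If $a(\vx)$ is `win', put $e_\ell=d_+(x_\ell)$ and define the following quantities from the leaves upward, with $1/0=\infty$ and $1/\infty=0$.
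\begin{center}
\begin{tabular}{lccc}
\toprule
 & $s$ a leaf & $s$ a MAX node & $s$ a MIN node\\
\midrule
$G_s(\vv)$ & $v_se_s$ & $\sum_cG_c(\vv)$ & $\min_cG_c(\vv)$\\
$H_s$ & $1/e_s$ & $\min_cH_c$ & $\sum_cH_c$\\
$P_s$ & $\{s\}$ & $P_{c^*}$ & $\bigcup_cP_c$\\
\bottomrule
\end{tabular}
\end{center}
Here $c$ ranges over $\mathcal{C}(s)$, and $c^*$ minimizes $H_c$. If $a(\vx)$ is `lose', put $e_\ell=d_-(x_\ell)$ and exchange the last two columns. These are the recursions of \citet[Theorems~3.2 and~4.1]{nameki}, with $H_s$ the reciprocal of their $d_s$ and $P_s$ the support of their weights.

\begin{proposition}\label{prop:rec}
We have $G(\vx,\vv)=G_{s_0}(\vv)$ and $d_{s_0}(\vx)=1/H_{s_0}$. If $H_{s_0}<\infty$, the vector with $w_\ell=1/(H_{s_0}e_\ell)$ on $P_{s_0}$ and $w_\ell=0$ elsewhere belongs to $\cW(\vx)$.
\end{proposition}

This leads to Theorem~5.8 of \citet{nameki}. Arithmetic operations and evaluations of $d$ and of elementary functions have unit cost.

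\begin{theorem}\label{thm:time}
Suppose that the tree has depth $D$ and at most $K$ children per node, where $K\ge2$. After initialization, RD-Tracking-TMCTS can be run in $O(D\log K)$ time per round.
\end{theorem}

Appendix~\ref{app:time} proves both statements.

\section{Good Action Identification Problem}\label{sec:gai}

Suppose that the root is a MAX node. The player must now name a child $c$ with $V_c(\vmu)\ge\theta$, or report that there is none. For this problem \citet{nameki} keep the sampling rule, with the weights of Proposition~\ref{prop:rec}, and replace $G$ in the stopping rule by
\[
G^{\mathrm{GAI}}(\vx,\vv)=\begin{cases}
\max_{c\in\mathcal{C}(s_0)}G_c(\vv)&\text{if $a(\vx)$ is `win',}\\
G(\vx,\vv)&\text{if $a(\vx)$ is `lose'.}
\end{cases}
\]
The output is a maximizing child in the first case and ``no good action'' in the second. Their Theorem~7.1 follows from the same counting argument, as we show in Appendix~\ref{app:gai}.

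\begin{theorem}\label{thm:gai}
The modified algorithm stops with a wrong answer with probability at most $\delta$. Under Assumptions~\ref{as:gap} and~\ref{as:unique}, it satisfies all conclusions of Theorem~\ref{thm:main}.
\end{theorem}

\appendix

\section{Proof of Theorem~\ref{thm:main} (Upper Bound of Sample Complexity)}\label{app:main}

We first control the coefficient in Lemma~\ref{lem:ratio} near $\vmu$. The last step of the proof is the usual argument for the maximum theorem \citep{berge}.

\begin{lemma}\label{lem:cont}
Under Assumptions~\ref{as:gap} and~\ref{as:unique}, for every $\epsilon>0$ there is $\xi>0$ with the following property. If $\|\vx-\vmu\|_\infty\le\xi$, then $\vx\in X^n$, $d_{s_0}(\vx)>0$, and
\[
\frac{w_\ell}{d_{s_0}(\vx)}\le q_\ell:=\frac{w^*_\ell}{d_{s_0}(\vmu)}+\epsilon
\qquad\text{for all }\vw\in\cW(\vx)\text{ and }\ell\in\cL.
\]
\end{lemma}

\begin{proof}
The orthants $O_U=\{\vlam\in X^n:\lambda_\ell\ge\theta\iff\ell\in U\}$, for $U\subseteq\cL$, partition $X^n$, and the answer is constant on each. Let $\mathcal{U}$ consist of the sets $U$ whose answer differs from $a(\vmu)$. Since $V_{s_0}$ is continuous and $V_{s_0}(\vmu)\ne\theta$, we have $a(\vx)=a(\vmu)$ for $\vx$ near $\vmu$. For such $\vx$, minimizing over each orthant coordinate by coordinate with \eqref{eq:dpm} gives
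\[
G(\vx,\vw)=\min_{U\in\mathcal{U}}\Big(\sum_{\ell\in U}w_\ell\,d_-(x_\ell)+\sum_{\ell\notin U}w_\ell\,d_+(x_\ell)\Big).
\]
This is a finite minimum of continuous functions of $(\vx,\vw)$, so it is continuous. At $\vx=\vmu$ and uniform $\vw$, the term for $U$ can vanish only if $\vmu$ is in the closure of $O_U$. That is impossible because the answer is constant near $\vmu$. Hence $d_{s_0}(\vmu)>0$.

Now take any $\vx^j\to\vmu$ and $\vw^j\in\cW(\vx^j)$. Passing to the limit in $G(\vx^j,\vw^j)\ge G(\vx^j,\vw^*)$ shows that every limit point of $(\vw^j)$ lies in $\cW(\vmu)=\{\vw^*\}$. As $\Delta$ is compact, $\vw^j\to\vw^*$, and so $d_{s_0}(\vx^j)=G(\vx^j,\vw^j)\to d_{s_0}(\vmu)$. Thus no sequence of counterexamples to the conclusion can converge to $\vmu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\epsilon\in(0,1)$, and take $\xi$ and $q_\ell$ from Lemma~\ref{lem:cont}. Generate the infinite reward sequence of each leaf in advance, using the same sequences for all $\delta$. Let $\bar r_{\ell,k}$ be the average of the first $k$ rewards of leaf $\ell$, and put
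\[
M=\sup\{k\ge1:\ |\bar r_{\ell,k}-\mu_\ell|>\xi\text{ for some }\ell\},
\qquad R=(M+2n)^2,
\]
with $\sup\emptyset=0$. The rewards have finite moment generating functions near zero. The Chernoff bound therefore gives $\gamma>0$ with $\mathbb{P}_{\vmu}(M\ge m)\le2n\sum_{k\ge m}e^{-\gamma k}$ for all $m\ge1$. Hence $\mathbb{E}_{\vmu}[R]<\infty$.

Let $t$ be an integer with $n\le t\le\tau_\delta$. We claim that every leaf $\ell$ satisfies
\begin{equation}\label{eq:count}
N_\ell(t)\le R+\sqrt t+q_\ell\big(b_\delta+3n\sqrt t\big).
\end{equation}
Let $u\le t$ be the last round in which $\ell$ was drawn, so that $N_\ell(t)=N_\ell(u-1)+1$. If $u\le R$, then $N_\ell(t)\le R$ and the claim holds. Otherwise $u>R\ge n+1$, and there are two cases.
\begin{itemize}
\item If $u$ is a forced round, then $N_\ell(u-1)<\sqrt u\le\sqrt t$.
\item If $u$ is a ratio round, then every count at time $u-1$ is at least $\sqrt u-2n>M$, because the round is not forced. Thus $\|\hat{\vmu}(u-1)-\vmu\|_\infty\le\xi$. Since $n<u-1<\tau_\delta$, Lemmas~\ref{lem:ratio} and~\ref{lem:cont} and \eqref{eq:beta} give
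\[
N_\ell(u-1)\le q_\ell\,Z(u-1)<q_\ell\,\beta(u-1,\delta)\le q_\ell\big(b_\delta+3n\sqrt t\big).
\]
\end{itemize}
As $R\ge1$, both cases give \eqref{eq:count}.

Put $q=\sum_\ell q_\ell=1/d_{s_0}(\vmu)+n\epsilon$ and $A=n(1+3q)$. Summing \eqref{eq:count} over the leaves yields
\[
t\le q\,b_\delta+nR+A\sqrt t\le q\,b_\delta+nR+\epsilon t+A^2/\epsilon.
\]
This holds for every integer $t$ with $n\le t\le\tau_\delta$. It therefore proves \eqref{eq:path} with $Y_\epsilon=nR+A^2/\epsilon$, which is integrable and does not depend on $\delta$. In particular, $\mathbb{E}_{\vmu}[\tau_\delta]<\infty$.

Take expectations in \eqref{eq:path}, divide by $\log(1/\delta)$, and let $\delta\to0$ using \eqref{eq:beta}. Letting $\epsilon\to0$ then gives the bound in expectation. The same steps without expectations, along a sequence $\epsilon\to0$, give the almost-sure bound.
\end{proof}

\section{Proofs for Time Complexity}\label{app:time}

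\begin{proof}[Proof of Proposition~\ref{prop:rec}]
We treat `win'; the other case is symmetric. A MAX node has value below $\theta$ exactly when all its children do, and a MIN node exactly when some child does. Different children have disjoint sets of leaves, and unconstrained leaves contribute zero to an infimum. By induction from \eqref{eq:dpm},
\begin{equation}\label{eq:Gs}
G_s(\vv)=\inf_{\vlam:\,V_s(\vlam)<\theta}\ \sum_{\ell\in\mathcal{D}(s)}v_\ell\,d(x_\ell,\lambda_\ell).
\end{equation}
In particular, $G_{s_0}(\vv)=G(\vx,\vv)$. The recursions also give $H_s=\sum_{\ell\in P_s}1/e_\ell$. Writing $m_s=\sum_{\ell\in\mathcal{D}(s)}v_\ell$, we show by induction that
\[
\min_{\ell\in P_s}v_\ell e_\ell\le G_s(\vv)\le m_s/H_s.
\]
Both bounds are equalities at a leaf. The lower bound passes to a parent by the definition of $P_s$. For the upper bound, use $\sum_cm_c/H_c\le m_s/\min_cH_c$ at a MAX node and $\min_cm_c/H_c\le m_s/\sum_cH_c$ at a MIN node. Both sides of the last inequality are zero if some $H_c$ is infinite.

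At the root, the upper bound gives $d_{s_0}(\vx)\le1/H_{s_0}$. If $H_{s_0}<\infty$, the stated vector lies in $\Delta$ and attains this value by the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Replace each node having more than two children by a balanced binary tree of nodes with the same label. This preserves the function $V_{s_0}$, hence also $G$ and $\cW$. The new depth is at most $D\lceil\log_2K\rceil$.

At each node $s$, store $V_s(\hat{\vmu}(t))$ and a least-drawn leaf of $\mathcal{D}(s)$. For \emph{both} the `win' and the `lose' recursion, also store $G_s(\vN(t))$, $H_s$, and a leaf of $P_s$ minimizing $N_\ell(t)e_\ell$. This record is computed from the children's records in constant time. A draw changes only the records on one leaf-to-root path and one summand of $\beta$.

The root record gives the leaf for a forced round. It also gives the empirical answer, which selects the recursion, and hence $Z(t)$. By Proposition~\ref{prop:rec}, the stored leaf of $P_{s_0}$ maximizes $w_\ell/N_\ell(t)$ when $H_{s_0}<\infty$. When $H_{s_0}=\infty$, all weights are optimal, and we take the one concentrated on the stored leaf.
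\end{proof}

\section{Proof of Theorem~\ref{thm:gai} (Good Action Identification)}\label{app:gai}

\begin{proof}
If the output is a child $c$ with $V_c(\vmu)<\theta$, then $\vlam=\vmu$ is feasible in \eqref{eq:Gs} for $s=c$. If the output is wrongly ``no good action'', then $\vlam=\vmu$ is feasible in the definition of $G$. In both cases the stopping statistic is at most the sum in \eqref{eq:kk}, so the error probability is at most $\delta$.

The function $G^{\mathrm{GAI}}(\vx,\cdot)$ is nondecreasing and positively homogeneous. Suppose that $d_{s_0}(\vx)>0$, and let $\vw$ be as in Proposition~\ref{prop:rec}. If $a(\vx)$ is `win', then $\vw$ is supported below one child of the root, so $\max_cG_c(\vw)=\sum_cG_c(\vw)$. Thus $G^{\mathrm{GAI}}(\vx,\vw)=d_{s_0}(\vx)$ for either answer. Lemma~\ref{lem:ratio} therefore holds for these weights with $G^{\mathrm{GAI}}$ in place of $G$, and the proof of Theorem~\ref{thm:main} applies unchanged.
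\end{proof}

\end{document}
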